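\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Api}{A_{\mathrm{pi}}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tm}{\mathrm{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title[Finite Termination of Model and Grid Adaptivity]
{A Short Finite Termination Proof for Model and Grid Adaptivity
in Gas Transport Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive algorithm of Mehrmann, Schmidt, and Stolwijk for the
optimization of stationary gas networks is revisited, and a short proof
of its finite termination is given in the original first-order setting
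and under the original parameter conditions. The proof consists of a
contraction estimate for the grids and a pigeonhole argument for the
model levels. It also shows that the hypothesis of a negligible
discretization error is needed for at most two values of the tolerance.
An example shows that such exceptional values occur.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In this paper we study a method that minimizes the compression costs in
a gas network while choosing a flow model and a grid for each pipe. It is
due to Mehrmann, Schmidt, and Stolwijk~\cite{MSS}; see also
\cite{DDSLM} for related strategies in simulation and
\cite[Sect.~4]{Meh} for a survey. The method not only refines grids and
models but also coarsens them, so it is not obvious that it ever meets
its error tolerance. That it does is the main result
\cite[Theorem~1]{MSS}.

The original proof aims at a fixed decrease of the total error estimator
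in every iteration. It uses one lemma for grid changes, one for model
changes, and one for their interaction, and then repeats the bookkeeping
for simultaneous changes. D\"anschel, Mehrmann, Roland, and
Schmidt~\cite{DMRS} follow the same plan for district heating networks.
We are not aware of a different proof.

Here, the total estimator is not tracked at all. Its discretization part
tends to zero regardless of what happens to the models. This is the
estimator reduction argument for D\"orfler marking~\cite{Doe}, which is
standard for adaptive finite elements; see, e.g.,
\cite{AFP,CFPP,CKNS}. In the limit, the model part takes only finitely
many values and thus cannot decrease forever. An iteration in which it
does not decrease must contain a step in which every pipe already has an
adequate model. The two elementary bounds behind this last observation
also appear in the proof of \cite[Lemma~2]{MSS}. None of the lemmas
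of~\cite{MSS} is invoked, and the only result that we quote is the
convergence of the implicit Euler method.

Sect.~\ref{sec:problem} recalls the optimization problem, and
Sect.~\ref{sec:estimators} the estimators and the setting in which they
are analyzed. The algorithm, the theorem, and its proof follow in
Sect.~\ref{sec:algorithm}. Two examples in Sect.~\ref{sec:examples}
mark the limits of the theorem, and Sect.~\ref{sec:conclusion} gives a
summary.

\section{Problem Description and Model Hierarchy}
\label{sec:problem}

The network is a finite directed graph whose arcs are compressors and
pipes; the set of pipes is $\Api \neq \emptyset$. A pipe~$a$ of
length~$L_a$ carries a constant mass flow~$q_a$. On model level
$\ell \in \{1,2,3\}$, its pressure satisfies $p' = f_\ell(p)$ with
\begin{equation*}
  f_1(p) = \frac{f_2(p)}{1 - \sigma/p^2},
  \qquad
  f_2(p) = -\frac{\alpha}{p} - \beta p,
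  \qquad
  f_3(p) = -\frac{\alpha}{p}.
\end{equation*}
The friction coefficient~$\alpha$ and the ram pressure
coefficient~$\sigma$ depend on~$q_a$ and vanish exactly for $q_a = 0$,
and $\beta$ is proportional to the slope of the pipe. For given $q_a$
and~$p(0)$, we write $p^\ell(x)$ for the solution and $p^\ell(x;h)$ for
its implicit Euler approximation with stepsize~$h$.

The reference problem minimizes a nonnegatively weighted sum of the
pressure increases at the compressors. Its constraints are bounds on
pressures, flows, and pressure increases, mass balance at the nodes, and
the level~1 equation on all pipes. Replacing this equation on each
pipe~$a$ by the Euler scheme of level~$\ell_a$ with stepsize~$h_a$,
where $L_a/(4h_a) \in \mathbb{N}$, gives a nonlinear program (NLP).

\section{Error Estimators}
\label{sec:estimators}

An NLP solution~$y$ provides $q_a$ and $p(0)$ for every pipe. With these
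data, the discretization and model error estimators are
\begin{align*}
  \eta_{\td,a} &= \norm{p^1(\cdot\,;2h_a) - p^1(\cdot\,;4h_a)}_\infty,\\
  \eta_{\tm,a}(\ell) &=
  \norm{p^1(\cdot\,;2h_a) - p^\ell(\cdot\,;h_a)}_\infty
  \quad \text{for } \ell = 2,3,
  \qquad \eta_{\tm,a}(1) = 0,
\end{align*}
where the maxima are taken over the grid of width~$4h_a$. We put
$\eta_{\tm,a} = \eta_{\tm,a}(\ell_a)$ and
$\eta_a = \eta_{\td,a} + \eta_{\tm,a}$.

The termination theorem of~\cite{MSS} is a statement in a first-order
setting, which is partly implicit there. We work in the same setting and
spell it out.
\begin{enumerate}
\item[(S1)] Solving a new NLP does not by itself change the estimators,
  i.e., the data $q_a$ and $p(0)$ in them are treated as fixed.
\item[(S2)] Halving or doubling $h_a$ halves or doubles $\eta_{\td,a}$,
  i.e., $\eta_{\td,a} = \kappa_a h_a$ with a constant $\kappa_a \geq 0$.
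\item[(S3)] The solutions $p^\ell$ exist on $[0,L_a]$ and avoid the
  singularities of~$f_\ell$.
\end{enumerate}
In~\cite{MSS}, (S1) is used whenever the estimators of unmarked pipes
cancel between two solutions, or a predicted estimator is identified with
the next computed one. The theorem is false without it; see
Example~\ref{ex:data}. Rule~(S2) is \cite[(14)]{MSS}, which the proofs
there apply as an equality, and (S3) is presupposed by their use of the
convergence order.

Under (S3), the implicit Euler method has error $O(h)$ uniformly on its
grid; see, e.g.,~\cite{HNW}. Moreover, the maximum of a Lipschitz
function over a grid of width~$4h$ is within $O(h)$ of its maximum over
the interval. The triangle inequality thus gives, as $h_a \to 0$,
\begin{equation}
  \label{eq:consistency}
  \eta_{\tm,a}(\ell) = e_a(\ell) + O(h_a),
  \qquad
  e_a(\ell) := \max_{0 \leq x \leq L_a} |p^1(x) - p^\ell(x)|.
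\end{equation}
For a pipe with $\kappa_a > 0$, it follows that
\begin{equation}
  \label{eq:remainder}
  \eta_a = e_a(\ell_a) + O(\eta_{\td,a}).
\end{equation}

As in~\cite{MSS}, the relation $\eta_{\td,a} \ll \eta_{\tm,a}$ means
that terms of the order of $\eta_{\td,a}$ are dropped when they are added
to the model error. Precisely, the remainder in~\eqref{eq:remainder} is
omitted when the tolerance is checked; for $\kappa_a = 0$ there is
nothing to omit. Whether such terms are also dropped in the marking makes
no difference below. We treat the case in which they are kept everywhere
as well.

\section{The Adaptation Algorithm and Its Termination}
\label{sec:algorithm}

In this section we recall the algorithm of~\cite{MSS} and prove that it
stops. Its goal is a solution of the following kind.

\begin{definition}[$\eps$-feasibility]
  For $\eps > 0$, an NLP solution is \emph{$\eps$-feasible} with respect
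  to the reference problem if
  $\sum_{a \in \Api} \eta_a \leq |\Api|\,\eps$.
\end{definition}

\subsection{Adaptation Rules}

A refinement halves~$h_a$ and a coarsening doubles it. A coarsening is
skipped if it would violate $L_a/(4h_a) \in \mathbb{N}$. Further
coarsenings may be skipped as well, e.g., those beyond the initial grid
as in \cite[Sect.~5]{MSS}. Switching up leads to the level
\begin{equation}
  \label{eq:rule}
  \ell_a^{\mathrm{new}} =
  \begin{cases}
    \ell_a - 1, & \text{if } \ell_a > 1 \text{ and }
    \eta_{\tm,a}(\ell_a) - \eta_{\tm,a}(\ell_a - 1) > \eps,\\
    1, & \text{otherwise},
  \end{cases}
\end{equation}
and switching down to the level $\min\{\ell_a + 1, 3\}$. The
\emph{gain} of the former and the \emph{loss} of the latter are
\begin{equation*}
  G_a = \eta_{\tm,a}(\ell_a) - \eta_{\tm,a}(\ell_a^{\mathrm{new}}),
  \qquad
  S_a = \eta_{\tm,a}(\min\{\ell_a + 1, 3\}) - \eta_{\tm,a}(\ell_a).
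\end{equation*}

\subsection{Marking Strategies}

Let $\Theta_\td, \Theta_\tm, \Phi_\td, \Phi_\tm \in [0,1]$ and
$\tau \geq 1$, and write $\eta_\td = \sum_{a \in \Api} \eta_{\td,a}$.
The pipes to be refined and to be switched up form minimal sets
$\mathcal{R}, \mathcal{U} \subseteq \Api$ with
\begin{equation}
  \label{eq:up}
  \sum_{a \in \mathcal{R}} \eta_{\td,a} \geq \Theta_\td \eta_\td,
  \qquad
  \sum_{a \in \mathcal{U}} G_a
  \geq \Theta_\tm \sum_{a :\, G_a > \eps} G_a.
\end{equation}
The pipes to be coarsened and to be switched down form maximal sets
$\mathcal{C}, \mathcal{D} \subseteq \Api$ with
\begin{equation}
  \label{eq:down}
  \sum_{a \in \mathcal{C}} \eta_{\td,a} \leq \Phi_\td \eta_\td,
  \qquad
  \sum_{a \in \mathcal{D}} S_a
  \leq \Phi_\tm \sum_{a :\, S_a \leq \tau\eps} S_a.
\end{equation}
All estimators refer to the current levels and stepsizes and to the
latest NLP solution.

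\subsection{The Algorithm}

The method is listed in Alg.~\ref{alg:adaptive}. We call a pass through
the outer loop an \emph{iteration} and a pass through the inner loop a
\emph{step}. The marking parameters and the number $\mu \in \mathbb{N}$
of steps may depend on the iteration~$k$.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{The adaptive method of~\cite{MSS}}
  \label{alg:adaptive}
  Choose initial levels and stepsizes and solve the NLP.\;
  \lIf{its solution $y^0$ is $\eps$-feasible}{\Return $y^0$}
  \For{$k = 1, 2, \dotsc$}{
    \For{$j = 1, \dotsc, \mu^k$}{
      Determine $\mathcal{R}_j$ and $\mathcal{U}_j$
      from~\eqref{eq:up}.\;
      Switch up the pipes in $\mathcal{U}_j$ and refine those in
      $\mathcal{R}_j$.\;
      Solve the NLP.\;
      \lIf{its solution $y^{k,j}$ is $\eps$-feasible}{\Return $y^{k,j}$}
    }
    Determine $\mathcal{C}$ and $\mathcal{D}$ from~\eqref{eq:down}.\;
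    Switch down the pipes in $\mathcal{D}$ and coarsen those in
    $\mathcal{C}$.\;
  }
\end{algorithm}

Part~(a) of the following theorem is \cite[Theorem~1]{MSS}. Part~(b) is
a by-product of the proof.

\begin{theorem}[Finite termination]
  \label{thm:main}
  In the setting \textup{(S1)--(S3)}, let every NLP be solved to local
  optimality, and let $C_1, C_2 > 0$ be constants with
  \begin{equation}
    \label{eq:parameters}
    \tfrac12 \Theta_\td^k \mu^k > \Phi_\td^k + C_1,
    \qquad
    \Theta_\tm^k \mu^k > \tau^k \Phi_\tm^k |\Api| + C_2
    \qquad \text{for all } k.
  \end{equation}
  \begin{enumerate}
  \item[(a)] If $\eta_{\td,a} \ll \eta_{\tm,a}$ for all $a \in \Api$,
    then Alg.~\ref{alg:adaptive} returns an $\eps$-feasible solution
    after finitely many refinements, coarsenings, and model switches.
  \item[(b)] Without this hypothesis, and with the remainders
    in~\eqref{eq:consistency} and~\eqref{eq:remainder} kept, the same
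    holds unless $\eps \in \{e_a(2), e_a(3)\}$ for every pipe with
    $\kappa_a > 0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Suppose that the algorithm never stops. Limits are taken along the
  run, and we omit the index~$k$ of the parameters.

  \emph{The grids.}
  By (S1), (S2), and~\eqref{eq:up}, a step lowers $\eta_\td$ by
  $\frac12 \sum_{a \in \mathcal{R}} \eta_{\td,a}
  \geq \frac12 \Theta_\td \eta_\td$.
  By~\eqref{eq:down}, the coarsening raises it by at most
  $\Phi_\td \eta_\td$. Hence, an iteration multiplies $\eta_\td$ by at
  most
  \begin{equation}
    \label{eq:contraction}
    \bigl(1 - \tfrac12 \Theta_\td\bigr)^{\mu} (1 + \Phi_\td)
    \leq \exp\bigl(\Phi_\td - \tfrac12 \Theta_\td \mu\bigr)
    < \exp(-C_1),
  \end{equation}
  and so $\eta_\td \to 0$. If $\kappa_a > 0$, then $h_a \to 0$, and
  \eqref{eq:consistency} yields
  \begin{equation}
    \label{eq:limit}
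    \eta_{\tm,a}(\ell) \to e_a(\ell), \qquad \ell = 1,2,3.
  \end{equation}
  A pipe with $\kappa_a = 0$ is never refined, because $\mathcal{R}$ is
  minimal, so its grid is eventually constant. For such a pipe, let
  $e_a(\ell)$ instead denote the eventual value of $\eta_{\tm,a}(\ell)$.
  Then \eqref{eq:limit} holds for all pipes.

  \emph{The models.}
  The sum $E = \sum_{a \in \Api} e_a(\ell_a)$ takes only finitely many
  values, so there are infinitely many iterations over which it does not
  decrease. Consider one of them with $k$ large. In it, each pipe changes
  its level at most three times, twice up and once down.
  By~\eqref{eq:limit}, each change adds $-G_a + o(1)$ or $S_a + o(1)$,
  respectively, to~$E$. With \eqref{eq:down} and~\eqref{eq:parameters} we
  obtain
  \begin{equation*}
    \sum_{j=1}^{\mu} \sum_{a \in \mathcal{U}_j} G_a
    \leq \sum_{a \in \mathcal{D}} S_a + o(1)
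    \leq \tau \Phi_\tm |\Api|\,\eps + o(1)
    < \mu\,\Theta_\tm \eps,
  \end{equation*}
  where gains and losses are evaluated at the time of marking. Thus, some
  step~$j$ has $\sum_{a \in \mathcal{U}_j} G_a < \Theta_\tm \eps$.
  By~\eqref{eq:up}, no pipe has $G_a > \eps$ in this step. Hence, the
  second case of~\eqref{eq:rule} applies to every pipe, so that
  $\eta_{\tm,a}(\ell_a) = G_a \leq \eps$. For large~$k$, this implies
  \begin{equation}
    \label{eq:adequate}
    e_a(\ell_a) \leq \eps \quad \text{for all } a \in \Api,
  \end{equation}
  since each of the finitely many estimators in~\eqref{eq:limit} with a
  limit above~$\eps$ eventually exceeds~$\eps$. Moreover,
  $\mathcal{U}_j = \emptyset$ by minimality, so $y^{k,j}$ is computed
  with these levels.

  \emph{The test.}
  We have found infinitely many rejected solutions that
  satisfy~\eqref{eq:adequate}. In case~(a), they are tested with
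  $\eta_a = e_a(\ell_a) \leq \eps$ and are therefore $\eps$-feasible, a
  contradiction. In case~(b), infinitely many of them have the same
  levels. Passing to the limit in $\sum_a \eta_a > |\Api|\,\eps$ gives
  $\sum_a e_a(\ell_a) \geq |\Api|\,\eps$. By~\eqref{eq:adequate},
  $e_a(\ell_a) = \eps$ for every pipe. Since $e_a(1) = 0$, this is the
  excluded case.
\end{proof}

\subsection{Remarks}

First, for given pipe data, the hypothesis
$\eta_{\td,a} \ll \eta_{\tm,a}$ matters for at most two values of~$\eps$.
This follows from part~(b) if some $\kappa_a$ is positive. Otherwise,
there is nothing to drop and part~(a) applies. Even for an exceptional
value, $\eta_\td \to 0$, \eqref{eq:limit}, and~\eqref{eq:adequate} show
that a $(1+\delta)\eps$-feasible solution is reached for every
$\delta > 0$.

Second, the final estimate in the proof of \cite[Theorem~1]{MSS} uses
both that some pipe has $G_a > \eps$ and that
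$\eta_\td > |\Api|\,\eps$. In Lemmas~1 and~2 there, only one type of
error is present, and the respective property follows from the rejection
of a solution. If both types are present, neither follows. The proof above
does not require them.

Finally, (S2) is needed only approximately. Fix
$0 < \delta < C_1/(2 + C_1)$. If each $\eta_{\td,a}$ equals
$\kappa_a h_a$ up to a factor sufficiently close to one, then a
refinement multiplies it by at most $(1+\delta)/2$ and a coarsening by at
most $2 + \delta$. The exponent in~\eqref{eq:contraction} becomes
\begin{equation*}
  (1+\delta)\Phi_\td - \tfrac12 (1-\delta)\Theta_\td \mu
  < 2\delta - (1-\delta) C_1 < 0,
\end{equation*}
and the rest of the proof is unchanged.

\section{Examples}
\label{sec:examples}

In this section we show that the meaning of~$\ll$ and the
convention~(S1) are necessary parts of the theorem. The examples are not
used in its proof. In both, we start on level~3 and take
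$\Theta_\td = \Theta_\tm = \mu = \tau = 1$ and
$\Phi_\td = \Phi_\tm = 0$, which satisfies~\eqref{eq:parameters}. Bounds
that are not mentioned are wide enough to admit the solutions described.

\begin{example}[An exceptional tolerance]
  Consider a single pipe with $L_a = 2$, $\beta = 1$, $q_a = 0$, and
  prescribed pressure $p(0) = 1$. Then $p^3(x;h) = 1$ and
  \begin{equation*}
    p^1(x;h) = (1+h)^{-x/h}
    = \mathrm{e}^{-x} \bigl(1 + \tfrac12 x h\bigr) + O(h^2).
  \end{equation*}
  For $\eps = e_a(3) = 1 - \mathrm{e}^{-2}$ and $h = 2^{-i}$,
  $i \geq 2$, we obtain
  \begin{equation*}
    \eta_{\td,a} = \mathrm{e}^{-1} h + O(h^2),
    \qquad
    \eta_{\tm,a}(3) = \eps - 2\mathrm{e}^{-2} h + O(h^2).
  \end{equation*}
  Since $\mathrm{e} > 2$, we have $\eta_{\tm,a} < \eps < \eta_a$ for all
  small~$h$, whether or not the term $O(h^2)$ in $\eta_{\td,a}$ is
  deleted in accordance with~(S2). Starting from a fine grid, the pipe is
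  never switched up, and every solution is rejected if the remainder
  in~\eqref{eq:remainder} is kept. Yet
  $\eta_{\td,a}/\eta_{\tm,a} = O(h)$ throughout. Thus, the exception in
  part~(b) occurs, and $\ll$ in part~(a) cannot be replaced by an
  inequality $\eta_{\td,a} \leq \delta\,\eta_{\tm,a}$, however small
  $\delta > 0$ is.
\end{example}

\begin{example}[Alternating optimal solutions]
  \label{ex:data}
  Two identical horizontal pipes leave a node with prescribed pressure.
  Each is closed to a loop by a compressor with zero cost, and no gas
  enters or leaves the network. Every feasible point is then optimal.
  Contrary to~(S1), let the solver send a fixed small flow $\bar q > 0$
  through the two loops in turn, leaving the other loop idle.

  All estimators of the idle pipe vanish. The loaded pipe has
  $e_a(2) = e_a(3) > 0$, and we set $\eps = e_a(2)/4$. We never coarsen
  beyond the initial grid. If this grid is fine enough, a loaded pipe on
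  level 2 or~3 has $\eta_{\tm,a} > 2\eps$, and
  $\eta_{\td,a}/\eta_{\tm,a}$ is as small as desired. The idle pipe has
  zero loss and zero gain, so it belongs to the maximal
  set~$\mathcal{D}$ but not to the minimal set~$\mathcal{U}$. It is
  therefore on level 2 or~3 when it receives the flow. Hence, every
  solution is rejected, even if the discretization errors are dropped.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have proved the termination theorem of~\cite{MSS} by giving each of
its parameter conditions a separate task. The first drives the
discretization error estimator to zero. The second forces, infinitely
often, a step in which no model needs to be improved. It would be
interesting to find verifiable conditions on the NLPs, such as a stable
dependence of their solutions on levels and stepsizes, that can take the
place of~(S1).

\end{document}
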